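# Compression of weakly-hard constraints into polynomially many traces for verifying control systems of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control loop under the weakly-hard constraint AnyMiss$(m,k)$ misses at most $m$ deadlines in any $k$ consecutive jobs. Its stability is usually verified on an automaton with $\binom km$ states, or on a smaller over-approximation that inflates the growth rate by an unknown amount. This paper shows that, for linear loops of fixed dimension $n$, the constraint can be replaced by a list of periodic traces. The total length of the list is polynomial in $k$ and $1/\varepsilon$, with an exponent that does not depend on $m$. When $k\ge 2n(m+1)$, one list gives the worst-case growth rate of *every* loop, up to $\varepsilon$ times the norm of its matrices. For the remaining $m$, the same holds for loops whose nominal eigenvalues are bounded away from zero. The list is computed once per constraint, in time polynomial in $m$ and $k$ when the accuracy and the eigenvalue bound are fixed, and in $\binom km$ times polynomial time in general. A similar list gives worst-case deviations over a bounded horizon, for all loops and all $m$. Automata cannot be compressed in this way: every over-approximation with at most half of the $\binom km$ states inflates the growth rate of some well-conditioned two-dimensional loop by a factor $1+\Omega(k^{-13})$.

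## 1 Introduction

Embedded controllers occasionally miss their deadlines. The weakly-hard model [5] specifies which patterns of misses a design must tolerate. Its most common constraint, AnyMiss$(m,k)$, allows $m$ misses in every window of $k$ jobs. The verification task is to show that the closed loop is stable, or stays near its nominal trajectory, under all such patterns.

The standard procedure combines the dynamics with an automaton for the constraint [12, 16]. The minimal automaton has $\binom km$ states [15], and the approximation schemes with accuracy guarantees in [14] work on all of them. Convergence rate abstractions [11] avoid the automaton and give sufficient conditions for stability. De Maeyer, Hermanns and Maggio [9] ask for a small replacement of the automaton that is sound, causes little drift in the growth rate, and can be reused across controller designs. Their automata Trim$(m,k,c)$ are sound and perform well in experiments. However, they keep at least $\binom{k-1}{m-1}$ states, and [9] gives no bound on their drift.

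We show that a replacement of polynomial size with guaranteed accuracy exists in each fixed dimension $n$, and that it cannot be an over-approximating automaton.

1. **Stability (Theorem 3.9).** One list of polynomially many periodic traces approximates the growth rate of all loops at once. For $k\ge2n(m+1)$ the matrices are arbitrary, and the error is at most $\varepsilon$ times their norm. For other $m$ we need a lower bound on the moduli of the nominal eigenvalues.
2. **Safety (Theorem 3.5).** For each horizon $\ell$, a list of size polynomial in $\ell/\varepsilon$ gives the worst-case deviation of every loop within a factor $1+\varepsilon$. If the horizon spans a bounded number of windows, the list is computed in polynomial time, without building the automaton.
3. **Automata (Theorem 4.4).** At a suitable inverse-polynomial accuracy, no over-approximating automaton can even halve the number of states. This holds already for $n=2$ and allows nondeterminism.

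The results are theoretical. Our exponents grow with $n$, so for small $m$, such as $m=2$ in [9], our bounds exceed the size of the minimal automaton. For inverse-polynomial $\varepsilon$ the stability list is short and can be checked in polynomial time, but its one-time construction still costs a factor $\binom km$.

Several ingredients are known. Lemma 3.2 combines the linearization of polynomials from coreset theory [1], barycentric spanners [2], and the use of high powers as in [3]. Our dimension count is the classical reason why algebras of generic matrices have polynomial growth [10]. Reading consecutive windows in parallel is an idea from scan statistics [13]. Periodic traces are known to give the growth rate in the limit [8], and Bochi [6] proved a uniform quantitative version for unconstrained switching. The main additional step here is a uniform version under the window constraint, which covers singular and nearly singular matrices.

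Section 2 gives the background and states the problem. Section 3 constructs the lists. Section 4 derives consequences and compares lists with automata, and Section 5 concludes. Appendices A–C contain the remaining proofs.

## 2 Background and problem statement

A *loop* of dimension $n$ is a pair of real $n\times n$ matrices, $\Phi_1$ for a deadline hit and $\Phi_0$ for a miss. Under a word $w$ over $\{0,1\}$ the state evolves as $x_s=\Phi_{w_s}x_{s-1}$. For $w$ of length $\ell$ we write $\Phi_w=\Phi_{w_\ell}\cdots\Phi_{w_1}$.

**Definition 2.1 (Admissible words).** Let $1\le m\le k$. The language $\mathcal L$ consists of the words in which every factor of length at most $k$ has at most $m$ zeros. A nonempty word is *repeatable* if all its powers lie in $\mathcal L$.

**Remark 2.2.** The language $\mathcal L$ is closed under taking factors and under inserting hits. Moreover, $1^k$ acts as a *reset*: if $u,v\in\mathcal L$, then $u1^kv\in\mathcal L$. In particular, $u1^k$ is repeatable.

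**Notation.** We write $\mathcal L^{=\ell}$ for the admissible words of length $\ell$. The spectral norm is $\|\cdot\|$, the spectral radius is $\operatorname{sr}$, and $\|\Phi\|=\max(\|\Phi_0\|,\|\Phi_1\|)$. The function $\log$ has base 2. Inputs to algorithms are rational.

**Definition 2.3 (Growth rates).** For a finite set $P$ of repeatable words, let
$$
\rho_{m,k}=\lim_{\ell\to\infty}\max_{w\in\mathcal L^{=\ell}}\|\Phi_w\|^{1/\ell},
\qquad
\rho_P=\max_{w\in P}\operatorname{sr}(\Phi_w)^{1/|w|}.
$$
A finite automaton $\mathcal T$, possibly nondeterministic, *over-approximates* the constraint if every word of $\mathcal L$ labels a path in $\mathcal T$. Its rate $\rho_{\mathcal T}$ is defined like $\rho_{m,k}$, using the labels of all its paths.

The loop is stable under the constraint if and only if $\rho_{m,k}<1$ [8]. The rate $\rho_{\mathcal T}$ is the joint spectral radius of the Kronecker-lifted matrices used in [9, 16]. Clearly $\rho_P\le\rho_{m,k}\le\rho_{\mathcal T}$.

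For a bounded set $\mathcal S$ of matrices, let $\mathcal S^j$ be the set of products of $j$ members, and let $\operatorname{jsr}(\mathcal S)=\lim_j\sup_{G\in\mathcal S^j}\|G\|^{1/j}$. We use the following result.

**Theorem 2.4 (Bochi [6]).** *For every $n$ there are $C\ge1$ and an integer $N\ge1$ such that every bounded set $\mathcal S$ of $n\times n$ matrices satisfies*
$$
\operatorname{jsr}(\mathcal S)\le C\max_{1\le j\le N}\ \sup_{G\in\mathcal S^j}\operatorname{sr}(G)^{1/j}.
$$

Breuillard [7] gives explicit values of $C$ and $N$ that are polynomial in $n$.

### 2.1 Problem statement

Given $m$, $k$ and $n$, we look for a set $P$ of repeatable words such that:

1. $P$ does not depend on the loop;
2. $\rho_P$ yields an upper bound on $\rho_{m,k}$ with prescribed accuracy $\varepsilon$;
3. the total length of $P$ is polynomial in $k$ and $1/\varepsilon$, uniformly in $m$.

## 3 Finding a compression into traces

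We regard the entries of the loop as variables, so that each word defines a polynomial. There may be exponentially many words, but for fixed $n$ their polynomials lie in a space of polynomial dimension. We first use this to treat a bounded horizon, and then pass to infinite traces.

### 3.1 Pruning a family of polynomials

**Definition 3.1 (Norming subfamily).** Let $\mathcal F$ be a finite family of real polynomials. A subfamily $\mathcal F'$ is *$\gamma$-norming* if, at every real point $\xi$,
$$
\max_{F\in\mathcal F}|F(\xi)|\le\gamma\max_{F\in\mathcal F'}|F(\xi)|.
$$

This property is preserved by unions and by substituting polynomials for the variables. Under repeated passage to subfamilies, the factors $\gamma$ multiply.

**Lemma 3.2.** *Let $\mathcal F$ consist of integer polynomials in $\nu$ variables of degree at most $d\ge1$, and let $0<\delta\le1$. Then $\mathcal F$ has an $e^\delta$-norming subfamily with at most $D=(3\nu d/\delta)^{2\nu}$ members. It can be found in time $|\mathcal F|$ times a polynomial in $D$ and the bit length of the coefficients.*

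*Proof.* See Appendix A. ∎

### 3.2 An acceptor that reads across windows

Enumerating $\mathcal L^{=\ell}$ before pruning would be too expensive. We therefore prune while traversing an acceptor, which may read several parts of the word at once.

**Definition 3.3 (Row acceptor).** An *$R$-row acceptor of depth $t$* is a directed graph with layers $0,\dots,t$. Every edge leads from one layer to the next and has a label $(\sigma_1,\dots,\sigma_R)$, where each $\sigma_r$ is a letter or the empty word. A path spells a tuple $(u_1,\dots,u_R)$ by concatenation in each coordinate. The accepted words are the concatenations $u_1\cdots u_R$ for paths from layer $0$ to layer $t$.

Unrolling the minimal automaton gives a one-row acceptor of $\mathcal L^{=\ell}$, with depth $\ell$ and at most $\binom km$ nodes per layer. There is also an acceptor whose width does not depend on $k$ once the number of windows is given.

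**Lemma 3.4.** *Let $\ell\ge k$ and $R=\lceil\ell/k\rceil$. Then $\mathcal L^{=\ell}$ has an $R$-row acceptor of depth $k$, with at most $(m+1)^{2R}$ nodes per layer and at most $2^R$ edges leaving each node.*

*Proof.* Cut the word into rows of length $k$, the last possibly shorter. Let $c_r(s)$ count the zeros among the first $s$ letters of row $r$. Padding the last row with hits changes neither these counts nor admissibility. A window is either a row, or the end of one row followed by the start of the next. Hence the word is admissible exactly when all $c_r(k)\le m$ and
$$
c_r(k)-c_r(s)+c_{r+1}(s)\le m\qquad(r<R,\ 0\le s\le k).
$$
As nodes take the pairs $(\mu,c)\in\{0,\dots,m\}^{2R}$ with $\mu_r-c_r+c_{r+1}\le m$ for all $r<R$. Require $c=0$ in layer $0$ and $c=\mu$ in layer $k$. An edge into layer $s$ reads the $s$-th letter of each row, or the empty word if that row has ended. It keeps $\mu$ and increases $c_r$ by one when $\sigma_r=0$. On a complete path we have $\mu_r=c_r(k)$, so the nodes enforce exactly the conditions above. ∎

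### 3.3 Traces for a bounded horizon

**Theorem 3.5.** *For all $n,m,k,\ell$ and $0<\varepsilon\le1$, there is a set $S\subseteq\mathcal L^{=\ell}$ of at most $(2n\ell/\varepsilon)^{O(n^2)}$ words with the following property. For every loop of dimension $n$, every matrix $Y$ and every seminorm $\|\cdot\|_*$ on $\mathbb R^{n\times n}$,*
$$
\max_{w\in\mathcal L^{=\ell}}\|\Phi_w-Y\|_*\le(1+\varepsilon)\max_{w\in S}\|\Phi_w-Y\|_*. \tag{1}
$$
*Such a set can be computed in time $\binom km(2n\ell/\varepsilon)^{O(n^2)}$, and also in time $(2n\ell/\varepsilon)^{O(n^2\lceil\ell/k\rceil)}$.*

*Proof.* If $\ell<k$, replace $(m,k)$ by $(\min(m,\ell),\ell)$. This does not change $\mathcal L^{=\ell}$, and the second time bound then implies the first. So assume $\ell\ge k$.

Take either acceptor from Section 3.2, with $R$ rows and depth at most $\ell$. To a tuple $u$ assign
$$
F_u=z+\operatorname{tr}\bigl(Z_R\Phi_{u_R}\cdots Z_1\Phi_{u_1}\bigr).
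$$
The variables are $z$ and the entries of $\Phi_0,\Phi_1,Z_1,\dots,Z_R$, so there are $(R+2)n^2+1$ of them. The degree is at most $2\ell$, and the coefficients are integers bounded by $n^{2\ell}$. Extending $u$ along an edge labelled $\sigma$ amounts to the substitution $Z_r\mapsto Z_r\Phi_{\sigma_r}$.

Put $\delta=\varepsilon/(2\ell+2)$. For each node in layer $s$, we compute a list of tuples whose polynomials are $e^{s\delta}$-norming for all tuples that reach this node from layer $0$. In layer $0$ the list contains the empty tuple. At a later node, extend the lists of its predecessors along the incoming edges, take the union, and apply Lemma 3.2. The observations after Definition 3.1 show that this maintains the invariant.

Finally, unite the lists of the last layer and substitute $Z_1=\dots=Z_{R-1}=I$. The polynomial of a word $w$ is now $z+\operatorname{tr}(Z_R\Phi_w)$, in $3n^2+1$ variables. One more application of Lemma 3.2 gives $S$ and its size bound. The total factor is at most $e^{(\ell+1)\delta}=e^{\varepsilon/2}\le1+\varepsilon$.

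Setting $z=-\operatorname{tr}(Z_RY)$ proves (1) for the absolute value of any linear functional. Every seminorm is a supremum of such absolute values, so (1) holds in general. The running time is the number of edges times $(2n\ell/\varepsilon)^{O(n^2R)}$, which gives both bounds. ∎

### 3.4 Periodic traces for stability

Let $S_j$ be the set from Theorem 3.5 for horizon $j$ and $\varepsilon=1$, and let $S_0$ contain the empty word. Our candidate list is
$$
P(\bar\ell)=\{v1^k: v\in S_j,\ 0\le j\le\bar\ell\}.
$$
Its words are repeatable because they end in a reset. A worst-case trace need not contain any reset, and inserting one could destroy its growth, for instance when $\Phi_1$ is singular. We therefore express an arbitrary product as a linear combination of products with resets.

**Definition 3.6 (Reset expansion).** A *reset expansion* of a word $u$ is an identity
$$
\Phi_u=\sum_v a_v\Phi_v+E,
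$$
in which every $v$ arises from $u$ by inserting hits, contains the factor $1^k$, and has length at most $2|u|$. Its *weight* is $\sum_v|a_v|$ and its *error* is $\|E\|$.

**Lemma 3.7.** *Let $\|\Phi\|\le K$, $2\le K\le K'$, $K''\ge4K'$, and let $R\ge2n$ be an integer. Suppose that no eigenvalue of $\Phi_1$ has modulus in $[1/K'',1/K')$. Suppose also that $k\ge2n(m+1)$, or that no eigenvalue of $\Phi_1$ has modulus below $1/K'$. Then every $u\in\mathcal L^{=Rk}$ has a reset expansion with*
$$
\text{weight}\le (K')^{9nk},\qquad \text{error}\le\bigl(K^R(K')^{9n}/K''\bigr)^k.
$$

*Proof.* See Appendix B. ∎

**Lemma 3.8.** *Let $\|\Phi\|\le K$ with $K\ge2$, let $\Gamma\ge1$, and take $C,N$ from Theorem 2.4. Suppose that $\operatorname{sr}(\Phi_w)\le1$ for all $w\in P(4nN\ell)$. Suppose also that every $u\in\mathcal L^{=\ell}$ has a reset expansion of weight at most $\Gamma$ and error at most $K^{-12N\ell}$. Then $\rho_{m,k}^{\,\ell}\le8nC\Gamma$.*

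*Proof.* Let $\mathcal G$ be the set of all $\Phi_y$ where $y\in\mathcal L$ ends in $1^k$ and $|y|\le4\ell$. By Remark 2.2, a product of at most $nN$ members of $\mathcal G$ equals $\Phi_{v1^k}$ for some $v\in\mathcal L$ with $|v|\le4nN\ell$. Apply (1) to the seminorm $X\mapsto|\operatorname{tr}(\Phi_1^kX)|$. This gives
$$
|\operatorname{tr}\Phi_{v1^k}|\le2\max_{v'\in S_{|v|}}|\operatorname{tr}\Phi_{v'1^k}|\le2n.
$$
Thus a product $G$ of at most $N$ members satisfies $|\operatorname{tr}G^i|\le(2n)^i$ for $1\le i\le n$. By Newton's identities and induction, the $i$-th elementary symmetric function of its eigenvalues has modulus at most $(2n)^i$. Hence $\operatorname{sr}(G)\le4n$.

Let $\mathcal S$ consist of $\mathcal G$ and all matrices of norm at most $K^{-4N\ell}$. A product of at most $N$ members that uses one of the latter has norm at most $1$. Theorem 2.4 therefore gives
$$
\operatorname{jsr}(\mathcal S)\le4nC. \tag{2}
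$$

Now take $w=u_1\cdots u_t\in\mathcal L$ with all $|u_i|=\ell$, and substitute the reset expansion of each $u_i$. This writes $\Phi_w$ as a linear combination of products $X_t\cdots X_1$, with total weight at most $(\Gamma+1)^t$. Each $X_i$ is either some $\Phi_{v_i}$ or an error matrix. We factor it as $X_i=X_i''X_i'$.

- If $X_i=\Phi_{v_i}$, write $v_i=v_i'v_i''$ with $v_i'$ ending in $1^k$. Put $X_i'=\Phi_{v_i'}$ and $X_i''=\Phi_{v_i''}$.
- If $X_i$ is an error matrix, put $X_i'=K^{-6N\ell}I$ and $X_i''=K^{6N\ell}X_i$.

All these factors have norm at most $K^{2\ell}$. We claim that $X_{i+1}'X_i''\in\mathcal S$. If either factor comes from an error matrix, the product has norm at most $K^{2\ell-6N\ell}\le K^{-4N\ell}$. Otherwise it is $\Phi_y$ with $y=v_i''v_{i+1}'$. This word ends in $1^k$ and has length at most $4\ell$. It is admissible because $v_iv_{i+1}$ arises from $u_iu_{i+1}$ by inserting hits. This proves the claim, and so
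$$
\|\Phi_w\|\le(\Gamma+1)^tK^{4\ell}\sup_{G\in\mathcal S^{t-1}}\|G\|.
$$
Take $t$-th roots, let $t\to\infty$, and use (2). ∎

We can now prove the main result.

**Theorem 3.9.** *For every $n$ there is a constant $c_n$ with the following property. Let $1\le m\le k$, $K\ge2$ and $0<\varepsilon\le1$, and put $R_*=(c_n\log K/\varepsilon)^{n+1}$. There is a set $P$ of at most $(R_*k)^{O(n^2)}$ repeatable words, each of length at most $R_*k$, such that*
$$
\rho_P\le\rho_{m,k}\le(1+\varepsilon)\max\{\rho_P,\ \|\Phi\|/K\} \tag{3}
$$
*holds for loops of dimension $n$ in both of the following cases:*

- *(a) $k\ge2n(m+1)$, and the loop is arbitrary;*
- *(b) $m$ and $k$ are arbitrary, and every eigenvalue of $\Phi_1$ has modulus at least $\|\Phi\|/K$.*

*Such a set can be computed in time $\binom km(R_*k)^{O(n^2)}$, and also in time $(R_*k)^{O(n^2R_*)}$.*

*Proof.* Put
$$
\alpha=\bigl\lceil(9n+\log(8nC))\log K/\varepsilon\bigr\rceil,\qquad b=14N\alpha,\qquad P=P(4nN\alpha b^nk).
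$$
For a suitable $c_n$, the bounds on length, size and time follow from Theorem 3.5. The first inequality in (3) holds because the words are repeatable.

For the second, assume that the loop is nonzero, and scale both matrices so that $\max\{\rho_P,\|\Phi\|/K\}=1$. Then $\rho_P\le1$. Since $\rho_P\le\|\Phi\|$, we also have $1\le\|\Phi\|\le K$. We must show that $\rho_{m,k}\le1+\varepsilon$.

Let $K_i=K^{b^i}$. The $n+1$ intervals $[1/K_{i+1},1/K_i)$, for $0\le i\le n$, are disjoint. In case (a), choose $i$ so that the interval contains no modulus of an eigenvalue of $\Phi_1$. In case (b), all these moduli are at least $1/K$, and we choose $i=0$.

Apply Lemma 3.7 with $K'=K_i$, $K''=K_{i+1}$ and $R=\alpha b^i$, and put $\ell=Rk$. Since $9n\le\alpha$, the error is at most
$$
K^{(\alpha+9n-b)b^ik}\le K^{-12N\ell}.
$$
Lemma 3.8 thus applies with $\Gamma=K_i^{9nk}$, and gives
$$
\log\rho_{m,k}\le\frac{\log(8nC)+9nkb^i\log K}{\alpha b^ik}\le\varepsilon.
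$$
Finally, $2^\varepsilon\le1+\varepsilon$. ∎

**Remark 3.10.** In case (a), the choice $K=2/\varepsilon$ gives
$$
\rho_P\le\rho_{m,k}\le\rho_P+\varepsilon\|\Phi\|
$$
for every loop. In case (b), the maximum in (3) equals $\rho_P$ because $1^k\in P$, so the error is purely relative. The size depends on $K$ only through $\log K$, and remains polynomial even when $K$ is exponential in $k$.

## 4 Consequences for verification

We consider two questions.

- **Q1:** Which verification and design problems become polynomial?
- **Q2:** Could a better over-approximating automaton match the lists?

### 4.1 Verification and design without the automaton

Throughout this subsection $n$ is fixed, and running times also depend polynomially on the bit length of the input.

**Corollary 4.1 (Stability).** *Suppose that (a) or (b) holds and that $\|\Phi\|<K/2$. Given $P$, a polynomial-time test proves stability whenever $\rho_{m,k}<1/(1+\varepsilon)$, and returns a periodic counterexample whenever $\rho_{m,k}\ge1+\varepsilon$. It never gives a wrong verdict. For fixed $K$ and $\varepsilon$, the construction of $P$ is also polynomial in $m$ and $k$.*

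*Proof.* Report stability if $\rho_P<1/(1+\varepsilon)$. Report a word $w\in P$ if $\operatorname{sr}(\Phi_w)\ge1$. The Schur–Cohn criterion decides these conditions exactly in polynomial time. The claims follow from Theorem 3.9. ∎

**Corollary 4.2 (Safety and settling).** *The following hold for all $m$, $k$ and all loops.*

1. *For an output matrix $H$ and an initial state $x_0$, the deviation $\max_{w\in\mathcal L^{=\ell}}\|H(\Phi_w-\Phi_1^\ell)x_0\|$ can be computed within a factor $1+\varepsilon$ in time $2^{O(\sqrt{\ell\log(2\ell/\varepsilon)})}\varepsilon^{-O(1)}$. If $\ell\le Rk$ for a fixed $R$, time polynomial in $k$ and $1/\varepsilon$ suffices.*
2. *If $\|\Phi_w\|\le1/3$ for all $w\in\mathcal L^{=Rk}$, with $R$ fixed, then stability can be certified in time polynomial in $k$.*

*Proof.* For the first item use (1). The general time bound follows by using the first construction of Theorem 3.5 when $k\le\sqrt{\ell\log(2\ell/\varepsilon)}$, and the second otherwise. For fixed $R$, use the second construction.

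For the second item, check that $\|\Phi_w\|\le1/3$ on $S_{Rk}$. By (1), this proves $\rho_{m,k}^{Rk}\le2/3$. ∎

Since $P$ does not depend on the loop, it also turns controller design into a finite system of inequalities.

**Corollary 4.3 (Design).** *Let $k\ge2n(m+1)$. Let the entries of the loop be rational polynomials of fixed degree in a fixed number of real controller parameters. Suppose that some parameter value satisfies $\|\Phi\|<K/2$ and $\rho_{m,k}<1/(1+\varepsilon)$. Given $P$, a value with $\rho_{m,k}<1$ can be found in polynomial time.*

*Proof.* Impose $\|\Phi\|<K/2$, and $\operatorname{sr}(\Phi_w)<(1+\varepsilon)^{-|w|}$ for all $w\in P$. The assumed value satisfies these conditions, and every solution is stabilizing by (3). The Sylvester and Schur–Cohn criteria express them as polynomially many inequalities of polynomial degree and bit length. For a fixed number of variables, cylindrical algebraic decomposition finds a solution in polynomial time [4]. ∎

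### 4.2 Comparing lists and automata

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $1\le m<k$, and let $\mathcal T$ over-approximate AnyMiss$(m,k)$ with at most $\frac12\binom km$ states. Then some two-dimensional loop satisfies condition (b) with $K=2$ and has*
$$
\rho_{m,k}=1,\qquad\rho_{\mathcal T}\ge1+ck^{-13}.
$$

*Proof.* See Appendix C. ∎

Scaling this loop down slightly gives a stable loop that $\mathcal T$ cannot certify. The theorem applies to every method of compression, including Trim and shortening the window, as soon as the method halves the automaton.

Now take $n=K=2$ and $\varepsilon=\frac12ck^{-13}$. Theorem 3.9 attains relative error $\varepsilon$ on all loops satisfying (b), with a list of total length $k^{O(1)}$, uniformly in $m$. An over-approximating automaton with the same guarantee needs more than $\frac12\binom km$ states. For $m=\lfloor k/2\rfloor$ the gap is exponential.

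## 5 Conclusion

In fixed dimension, polynomially many traces represent a weakly-hard constraint to any prescribed accuracy. This holds for bounded-horizon safety without further assumptions. It holds for stability when $k\ge2n(m+1)$, or when the nominal eigenvalues are bounded away from zero. One list serves all these controller designs, whereas an over-approximating automaton of sufficiently fine inverse-polynomial accuracy must keep more than half of the states.

We do not know the optimal dependence of the exponents on $n$. Our stability theorem also leaves open the case in which misses are frequent and the nominal matrix is singular.

## A The size of norming subfamilies

### Proof of Lemma 3.2

The case in which all members are zero is trivial. Otherwise put $p=\lceil4\nu^2d/\delta^2\rceil$. The powers $F^p$ have integer coefficient vectors in a space of dimension
$$
D_0=(pd+1)^\nu\le D.
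$$
Choose among these vectors a basis of their span, and a set of coordinates on which this basis has nonzero determinant.

As long as the expansion of some $F^p$ has a coefficient of modulus greater than $2$, exchange $F^p$ with the corresponding basis vector. Each exchange at least doubles the modulus of the determinant, which is a nonzero integer. By Hadamard's inequality, the number of exchanges is polynomial in $D_0$ and the bit length. Each requires one pass through $\mathcal F$.

Let $\mathcal F'$ consist of the polynomials whose powers form the final basis. At every point,
$$
|F|^p\le2D_0\max_{F'\in\mathcal F'}|F'|^p.
$$
Since $\ln(1+x)\le\sqrt x$, we have $\ln(2D_0)\le2\nu\sqrt{pd}\le\delta p$. Taking $p$-th roots completes the proof. ∎

## B The construction of resets

### Proof of Lemma 3.7

Write $A=\Phi_1$, and let $|f|_1$ denote the sum of the moduli of the coefficients of a polynomial $f$. This norm is submultiplicative. Call an eigenvalue of $A$ *small* if its modulus is below $1/K''$, and *big* if its modulus is at least $1/K'$. Factor the characteristic polynomial accordingly as $\chi=\chi_s\chi_b$, with monic real factors. Put
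$$
h(x)=1-\chi_b(x)/\chi_b(0).
$$
Then $h(0)=0$, $\deg h\le n$, and $|h|_1\le(1+K')^n\le(K')^{2n}$. In particular, $h^k$ contains only powers $x^j$ with $k\le j\le nk$.

If there are no small eigenvalues, Cayley–Hamilton gives $h(A)=I$. Expanding $\Phi_u=h(A)^k\Phi_u$ then proves the lemma with error zero. From now on we may assume $k\ge2n(m+1)$.

**Separating the small eigenvalues.** Let $r=1/(2K')$, and define a real polynomial of degree less than $n$ by
$$
q(x)=\frac1{2\pi i}\oint_{|z|=r}\frac{\chi(z)-\chi(x)}{(z-x)\chi(z)}\,dz.
$$
Since $\chi(A)=0$, we have $q(A)=\frac1{2\pi i}\oint(zI-A)^{-1}dz$. This is the spectral projector for the small eigenvalues. Hence
$$
\chi_s(A)q(A)=0,\qquad I-q(A)=h(A)^k\bigl(I-q(A)\bigr). \tag{4}
$$

Every eigenvalue has distance at least $r/2$ from the circle, so $|\chi(z)|\ge(4K')^{-n}$ on it. As a polynomial in $x$, the quotient $(\chi(z)-\chi(x))/(z-x)$ has norm at most $n|\chi|_1\le n(1+K)^n$. Therefore
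$$
|q|_1\le r\,n(1+K)^n(4K')^n\le\tfrac14(K')^{6n},\qquad|1-q|_1\le(K')^{6n}.
$$
Let $g(x)=x^n-x^{n-\deg\chi_s}\chi_s(x)$. Then $|g|_1\le(1+1/K'')^n-1\le2^n/K''$. By (4),
$$
\|A^nq(A)\|=\|g(A)q(A)\|\le\frac{2^nK^{2n}(K')^{6n}}{K''}\le\frac{(K')^{9n}}{K''}. \tag{5}
$$

**Expanding the word.** Each of the $R$ consecutive windows of $u$ contains $\lfloor k/n\rfloor$ disjoint blocks of length $n$. At most $m$ of them contain a miss, so at least $k/n-1-m\ge k/(2n)$ of them equal $1^n$. As $R\ge2n$, we can mark $k$ disjoint factors $1^n$ in $u$.

At the first mark, replace $A^n$ by
$$
A^nh(A)^k\bigl(I-q(A)\bigr)+A^nq(A),
$$
which equals $A^n$ by (4). Keep the first resulting term. In the second term, repeat the replacement at the next mark, and continue in this way. We obtain $k$ kept terms and a remainder $E$ in which every mark carries $A^nq(A)$. By (5),
$$
\|E\|\le K^{Rk}\bigl((K')^{9n}/K''\bigr)^k.
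$$

Expand the polynomials in the kept terms into powers of $A$. Each resulting word arises from $u$ by inserting at most $2nk\le|u|$ hits, and contains $1^k$ because of the factor $h^k$. The total weight is at most
$$
k\,(K')^{6nk}(K')^{2nk}\le(K')^{9nk}.\qquad∎
$$

## C The drift of small automata

### Proof of Theorem 4.4

Put
$$
L=4k^2,\qquad\eta=\frac1{100L^2},\qquad\delta=\frac1{4L},\qquad\beta=\frac{2\eta k}{\delta}=\frac1{50k}.
$$
Let $U_\varphi$ be the planar rotation by $\varphi$. For an angle $\theta$ with $|\sin k\theta|\ge\delta$, to be chosen later, define
$$
\Psi_1=U_\theta,\qquad\Psi_0=U_\theta\operatorname{diag}(e^\eta,e^{-\eta}),\qquad
\Phi_1=e^{-4\beta m}\Psi_1,\qquad\Phi_0=e^{4\beta(k-m)}\Psi_0.
$$
Condition (b) holds with $K=2$, because $e^{4\beta k+\eta}<2$. If $|w|_0$ denotes the number of zeros in $w$, then
$$
\Phi_w=e^{-4\beta(m|w|-k|w|_0)}\Psi_w,\qquad\det\Psi_w=1. \tag{6}
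$$
Let $\mathcal X$ be the set of the $\binom km$ words of length $k$ with exactly $m$ zeros. They are all repeatable, and $\Phi_w=\Psi_w$ for every concatenation $w$ of such words.

**Step 1: the true growth rate is one.** For any word $x$ of length $k$,
$$
\|\Psi_x-U_{k\theta}\|\le e^{\eta k}-1\le2\eta k.
$$
The quadratic form $v\mapsto\det(v,\Psi_xv)$ is invariant under $\Psi_x$. It differs from $\sin(k\theta)\|v\|^2$ by at most $2\eta k\|v\|^2$. Hence, for all $j\ge1$,
$$
\|\Psi_x^j\|\le\sqrt{(1+\beta)/(1-\beta)}\le e^{2\beta}. \tag{7}
$$

Let $w\in\mathcal L$ have length divisible by $k$. For $0\le s\le|w|-k$, let $d_s\ge0$ be $m$ minus the number of zeros in positions $s+1,\dots,s+k$. Every zero outside the first and last $k$ positions lies in $k$ of these windows, so
$$
\sum_sd_s\le m|w|-k|w|_0+2mk.
$$
If $w_{s+1}\ne w_{s+k+1}$, then $d_s\ne d_{s+1}$, and thus $d_s+d_{s+1}\ge1$. Cut $w$ into blocks of length $k$. It follows that these blocks form at most $1+2\sum_sd_s$ runs of identical blocks. Applying (7) to each run and using (6), we obtain
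$$
\|\Phi_w\|\le e^{2\beta+8\beta mk}.
$$
So $\rho_{m,k}\le1$. Equality holds because $\det\Phi_x=1$ for $x\in\mathcal X$.

**Step 2: a small automaton has many alternative paths.** For each $x\in\mathcal X$, all powers of $x$ label paths in $\mathcal T$. We can therefore choose a cycle of distinct states in which each step is a path labelled $x$. Form a multigraph whose edges are all these steps, labelled by the corresponding words $x$.

At each vertex the in-degree equals the out-degree, and the outgoing labels are distinct. The number $M$ of edges is at least $|\mathcal X|\ge2|\mathcal T|$, where $|\mathcal T|$ is the number of states. Consider the random walk that takes a uniform outgoing edge, started in its stationary distribution $\deg(v)/M$. Given the current vertex, one step has entropy
$$
\sum_v\frac{\deg(v)}M\log\deg(v)\ge\log\frac M{|\mathcal T|}\ge1.
$$

Call a walk of $4k$ steps a *segment*. Its label is a binary word of length $L$. Call a segment *ambiguous* if a different segment has the same endpoints, and in that case fix one such *partner*. Let $p$ be the probability that a random segment is ambiguous.

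A random segment has entropy at least $4k$, and its endpoints have entropy at most $2k$. The endpoints determine whether it is ambiguous. If it is not, they determine the segment, and otherwise they leave at most $2^L$ possibilities. Thus $4k\le2k+pL$, which gives $p\ge1/(2k)$.

**Step 3: choosing the angle.** An ambiguous segment and its partner have distinct labels $u,u'$ with equally many zeros. Put
$$
f(\theta)=\sum_{s=1}^L(u_s-u_s')e^{2i(s-1)\theta}.
$$
The number $\nu$ of nonzero coefficients satisfies $2\le\nu\le L$. For $\theta$ uniform in $[0,\pi)$, the mean of $|f|^2$ is $\nu$, while $|f|\le\nu$. Hence $|f|\ge1$ with probability at least $(\nu-1)/\nu^2\ge1/(2L)$. The excluded angles, those with $|\sin k\theta|<\delta$, have probability at most $\delta=1/(4L)$.

Call a segment *useful* if it is ambiguous and $|f(\theta)|\ge1$. By averaging, we can fix an allowed $\theta$ for which a random segment is useful with probability at least $1/(8kL)$.

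For a useful segment put $G=\Psi_u^{-1}\Psi_{u'}$. Let $J_\varphi=U_{-\varphi}\operatorname{diag}(1,-1)U_\varphi$. The matrix $U_{-L\theta}\Psi_u$ is an ordered product of the factors $\exp(\eta J_{(s-1)\theta})$ with $u_s=0$, and likewise for $u'$. So $G$ is a product of at most $2L$ such factors and their inverses. Expanding gives
$$
G=I+\eta J+\Delta,\qquad J=\sum_s(u_s-u_s')J_{(s-1)\theta},\qquad\|\Delta\|\le e^{2\eta L}-1-2\eta L\le\frac\eta{25}.
$$
The matrix $J$ is symmetric, with eigenvalues $\pm|f(\theta)|$. For $0\le\tau\le1$, both singular values of $\eta J+\tau\Delta$ are therefore at least $24\eta/25$, and its determinant stays negative. Since $\det(G-I)=2-\operatorname{tr}G$, we conclude that
$$
\operatorname{tr}G\ge2+\eta^2/2. \tag{8}
$$

**Step 4: the alternatives produce growth.** By stationarity, for every $t$ there is a walk of $t$ segments of which at least $t/(8kL)$ are useful. Fix such a walk. Replace each useful segment by its partner, independently with probability $1/2$. Every outcome labels a path in $\mathcal T$.

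Let $Q_j$ be the random matrix product after $j$ segments, and let $X_j=\mathbb E[Q_jQ_j^\top]$, so that $X_0=I$. A segment that is not useful leaves $\det X_j$ unchanged. A useful segment gives
$$
X_{j+1}=\tfrac12\Psi_u\bigl(X_j+GX_jG^\top\bigr)\Psi_u^\top.
$$
Put $B=X_j^{-1/2}GX_j^{1/2}$, so that $\det B=1$. Then, by (8),
$$
\frac{\det X_{j+1}}{\det X_j}=\frac{2+\operatorname{tr}(BB^\top)}4\ge\frac{2+\operatorname{tr}(B^2)}4=\frac{(\operatorname{tr}G)^2}4\ge1+\frac{\eta^2}2.
$$
Consequently, some outcome satisfies
$$
\|Q_t\|^4\ge\|X_t\|^2\ge\det X_t\ge(1+\eta^2/2)^{t/(8kL)}.
$$
Its word has length $tL$. Letting $t\to\infty$ yields
$$
\rho_{\mathcal T}\ge(1+\eta^2/2)^{1/(32kL^2)}\ge1+ck^{-13}
$$
for an absolute constant $c>0$. ∎
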